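\documentclass[oneside,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OAP}{\mathcal{O}}
\newcommand{\xb}{\overline{x}}

\begin{document}

\title[Convergence of the cutting spheres algorithm]
{A Short Convergence Proof for the Cutting Spheres Algorithm in Weakly Convex Constrained Optimization}
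\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cutting spheres algorithm of Bednarczuk, Bruccola, Pesquet, and Rutkowski is an outer approximation method that replaces weakly convex constraints by quadratic cuts. Their main theorem states that all cluster points of the iterates are global minimizers.

We give a shorter proof of this theorem under the same assumptions. The original proof, like the classical cutting plane argument, has to bound the slopes of the cuts. We remove that step by evaluating each cut at the reflection of the cluster point through the iterate. The parallelogram law then shows that a constraint $f$ violated at a cluster point $\xb$ would satisfy $2f(\xb)\le f(\xb)$, which is impossible.
\end{abstract}

\keywords{Weak convexity, outer approximation, quadratic cuts, global convergence}

\maketitle

\section{Introduction}

Given $z\in\R^n$, this note is concerned with the problem
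\begin{equation}
\label{problem}
\tag{P}
\underset{x\in\A}{\text{minimize}}\quad J(x)=\frac12\|x-z\|^2,
\qquad
\A=\{x\in\R^n\mid(\forall i\in I)\ f_i(x)\le0\}.
\end{equation}
Here $I=\{1,\ldots,m\}$ and $\|\cdot\|$ is the Euclidean norm. Each $f_i\colon\R^n\to(-\infty,+\infty]$ is proper, lower semicontinuous, and $\rho_i$-weakly convex for some $\rho_i\ge0$, which means that $f_i+\frac{\rho_i}{2}\|\cdot\|^2$ is convex. We write $J^*=\inf_{\A}J$.

Bednarczuk, Bruccola, Pesquet, and Rutkowski \cite{BBPR} introduced the \emph{cutting spheres algorithm} for \eqref{problem}. It minimizes $J$ over shrinking supersets of $\A$, obtained by replacing the violated constraints with quadratic minorants. Their main theorem \cite[Theorem~5.3]{BBPR} asserts that the iterates have cluster points and that all of them solve \eqref{problem}. It is restated in full, with a new proof, as Theorem~\ref{th:convergence} below.

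\subsection{Related works}

The method descends from the cutting plane algorithms of Cheney and Goldstein \cite{CG} and Kelley \cite{Kelley}. A general convergence theory for such algorithms is due to Eaves and Zangwill \cite{EZ}, and nonconvex versions can be found in \cite{GMPS,MP}. Bruccola \cite{Bruccola} runs the cutting spheres algorithm inside a polyhedron, relying on the analysis of \cite{BBPR}.

The essential point is to show that a cluster point is feasible. In \cite{BBPR}, this is done by extracting three nested subsequences, along the last of which the subgradients defining the cuts converge. The last extraction rests on an auxiliary theorem \cite[Theorem~5.1]{BBPR}, derived from the local boundedness and the closed graph of the convex subdifferential.

The shortest earlier argument that we know is Kelley's; see \cite[Theorem~3.4]{GMPS} for a nonconvex counterpart. If all the cuts share a Lipschitz constant $M$ on a set containing the iterates, then a cut $q$ of $f_i$ made at the iterate $x_k$ gives
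\begin{equation}
\label{eq:kelley}
(\forall p>k)\qquad f_i(x_k)\le q(x_k)-q(x_p)\le M\|x_k-x_p\|,
\end{equation}
and feasibility follows in the limit. For \eqref{problem}, the constant $M$ is not part of the data. It has to be supplied by the theorem that the subgradients of a convex function are bounded on compact subsets of the interior of its domain \cite[Theorem~24.7]{Rockafellar}.

\subsection{Motivation and contribution}

Both arguments control the slopes of the cuts, and our aim is to show that this is unnecessary. Let $\xb$ be a cluster point and let $q$ be a cut of $f_i$ made at $x_k$. We look at $q$ at the three equally spaced points
\[
\xb,\qquad x_k,\qquad 2x_k-\xb .
\]
It is nonpositive at the first, equal to $f_i$ at the second, and at most $f_i$ at the third. In the second difference of these three values, the slope of $q$ cancels. What remains is an inequality for $f_i$ alone, to which we apply continuity at $\xb$.

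The parallelogram law thus takes the place of the boundedness theorem. The proof uses one subsequence and no Lipschitz constant, and it does not treat finite termination separately. Convex analysis is needed only to know that cuts exist.

The scheme of nested relaxations followed by a passage to a cluster point is the classical one of \cite{CG,Kelley}. The reflected point is not new either. Pauwels \cite[Lemma~4 and Proposition~2]{Pauwels} uses it, together with a lemma of Tseng and Bertsekas \cite{TB}, to show that on polyhedral domains the Bregman distance $D_h(y,x_k)$ tends to $0$ when $x_k\to y$. Our contribution is to use this device in place of \eqref{eq:kelley} in the analysis of a cutting method.

\subsection{Organization of the paper}
\begin{itemize}[leftmargin=2.2cm]
\item[Section 2] We define quadratic cuts and record the identity they satisfy.
\item[Section 3] We state the algorithm and check that it is well defined.
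\item[Section 4] We prove the convergence theorem.
\item[Section 5] We comment on the hypotheses. This section is not needed for the proof.
\end{itemize}

\section{Quadratic cuts for the constraint set}

For every $i\in I$, fix a curvature $a_i\ge\rho_i/2$. As in \cite[Remark~5.2]{BBPR}, it is the same at all iterations.

\begin{definition}
\label{def:cut}
Let $i\in I$ and let $u\in\R^n$ satisfy $f_i(u)<+\infty$. A \emph{quadratic cut} of $f_i$ at $u$ is a function
$q\colon x\mapsto-a_i\|x\|^2+\langle b,x\rangle+c$, with $b\in\R^n$ and $c\in\R$, such that
\begin{equation}
\label{eq:cut}
q\le f_i\ \text{ on }\R^n\qquad\text{and}\qquad q(u)=f_i(u).
\end{equation}
\end{definition}

These are exactly the tangent minorants denoted by $L_i(\varphi,u)$ in \cite{BBPR}, where $\varphi=q-c$ is an abstract subgradient of $f_i$ at $u$. By the parallelogram law, whatever $b$ and $c$ are,
\begin{equation}
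\label{eq:parallelogram}
(\forall x,y\in\R^n)\qquad 2q(x)=q(y)+q(2x-y)+2a_i\|x-y\|^2 .
\end{equation}

\section{Cutting spheres algorithm}

We work under the hypotheses of \cite[Assumption~4.1]{BBPR}. As there, continuity is meant in the real-valued sense.

\begin{assumption}
\label{ass}
The set $\A$ is nonempty and, for some $\alpha>J^*$, all the functions $f_i$ are continuous on an open set containing $E=\{x\in\R^n\mid J(x)\le\alpha\}$.
\end{assumption}

Let $I(x)=\{i\in I\mid f_i(x)>0\}$. The method of \cite{BBPR} reads as follows.

\begin{algorithm}[H]
\caption{Cutting spheres algorithm \cite{BBPR}}
\label{alg}
\begin{algorithmic}
\STATE $x_0=z$, $\OAP_{-1}=\R^n$
\FOR{$k=0,1,\ldots$}
\IF{$I(x_k)\neq\varnothing$}
\STATE For each $i\in I(x_k)$, pick any quadratic cut $q_i^k$ of $f_i$ at $x_k$
\STATE $\OAP_k=\{x\in\OAP_{k-1}\mid(\forall i\in I(x_k))\ q_i^k(x)\le0\}$
\STATE Let $x_{k+1}$ be any minimizer of $J$ on $\OAP_k$
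\ELSE
\STATE $\OAP_k=\OAP_{k-1}$, $x_{k+1}=x_k$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma is the routine verification made in \cite[Lemma~4.2]{BBPR}. We include its proof for completeness.

\begin{lemma}
\label{lem:welldef}
Under Assumption~\ref{ass}, every iteration of Algorithm~\ref{alg} can be carried out. For every $k\in\N$, the set $\OAP_{k-1}$ is closed and contains $\A$, and $x_k$ minimizes $J$ on it.
\end{lemma}

\begin{proof}
The second assertion is clear for $k=0$. Suppose that it holds for some $k$. If $I(x_k)=\varnothing$, nothing changes at iteration $k$. Otherwise, let $i\in I(x_k)$. Since $J(x_k)\le J^*$, the convex function $f_i+a_i\|\cdot\|^2$ is finite near $x_k$. At an interior point of its domain, a proper convex function is touched by an affine minorant \cite[Theorem~23.4]{Rockafellar}. Subtracting $a_i\|\cdot\|^2$ from this minorant gives a quadratic cut of $f_i$ at $x_k$.

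All cuts are continuous and nonpositive on $\A$. Hence $\OAP_k$ is closed and contains $\A\neq\varnothing$, so it has a point $x_{k+1}$ nearest to $z$.
\end{proof}

\section{Convergence of the cutting spheres algorithm}

\begin{theorem}[{\cite[Theorem~5.3]{BBPR}}]
\label{th:convergence}
Under Assumption~\ref{ass}, any sequence $(x_k)_{k\in\N}$ produced by Algorithm~\ref{alg} has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{th:i} It has a cluster point, and each of its cluster points is a global solution to \eqref{problem}.
\item\label{th:ii} It converges to the solution to \eqref{problem} whenever that solution is unique.
\item\label{th:iii} The values $J(x_k)$ are nondecreasing and tend to $J^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\A\subseteq\OAP_k\subseteq\OAP_{k-1}$, we have
\begin{equation}
\label{eq:monotone}
(\forall k\in\N)\qquad J(x_k)\le J(x_{k+1})\le J^*.
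\end{equation}
So the sequence is bounded and has a cluster point. Let $\xb$ be any cluster point, say $x_k\to\xb$ along an infinite set $K\subseteq\N$. Then $J(\xb)\le J^*$, so every $f_i$ is finite and continuous at $\xb$. Moreover, $\xb$ belongs to every $\OAP_k$, because this closed set contains all $x_p$ with $p>k$.

Suppose that $f_i(\xb)>0$ for some $i\in I$. For all large $k\in K$ we have $f_i(x_k)>0$, so the cut $q_i^k$ is made, and $q_i^k(\xb)\le0$. By \eqref{eq:cut} and \eqref{eq:parallelogram},
\begin{equation}
\label{eq:key}
\begin{aligned}
2f_i(x_k)
&=q_i^k(\xb)+q_i^k(2x_k-\xb)+2a_i\|x_k-\xb\|^2\\
&\le f_i(2x_k-\xb)+2a_i\|x_k-\xb\|^2 .
\end{aligned}
\end{equation}
Along $K$, both $x_k$ and $2x_k-\xb$ tend to $\xb$. In the limit, $2f_i(\xb)\le f_i(\xb)$, which contradicts $f_i(\xb)>0$.

Hence $\xb\in\A$, and so $J(\xb)=J^*$. This proves \ref{th:i} and, in view of \eqref{eq:monotone}, also \ref{th:iii}. Finally, \ref{th:ii} holds because a bounded sequence with only one cluster point converges.
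\end{proof}

\section{About the hypotheses}

\subsection{The curvature of the cuts}

The proof of Theorem~\ref{th:convergence} is unchanged if the curvatures vary with $k$ but stay bounded, since the last term of \eqref{eq:key} still tends to $0$. With no restriction on the curvatures, the theorem is false.

\begin{example}
Let $m=1$, $z=0$, and $f_1=1-\|\cdot\|^2$, so that $\A=\{x\mid\|x\|\ge1\}$. At iteration $k$, use the tangent minorant
\[
q_1^k=f_1-4^{k+2}\|\cdot-x_k\|^2 .
\]
It removes only points at distance less than $2^{-k-2}$ from $x_k$. Set $r_k=\frac12-2^{-k-1}$, so that $r_0=0$ and $r_{k+1}=r_k+2^{-k-2}$. If $\|x_\ell\|\le r_\ell$ for all $\ell\le k$, then $\OAP_k$ contains every point of norm $r_{k+1}$, whence $\|x_{k+1}\|\le r_{k+1}$. By induction, $\|x_k\|<\frac12$ for all $k$, and no cluster point is feasible.
\end{example}

\subsection{The slopes of the cuts}

The same proof applies in a setting where the slopes of the cuts need not be locally bounded.

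\begin{remark}
Let $C$ be a closed convex polyhedron meeting $\A$. As in \cite{Bruccola}, run the algorithm inside $C$: take $\OAP_{-1}=C$ and let $x_0$ be the projection of $z$ onto $C$. Instead of Assumption~\ref{ass}, suppose that the restriction of each $f_i$ to $C$ is real-valued and continuous, and that the required cuts exist at every iteration. The slopes may now blow up near the boundary of $C$, as for the tangents to $t\mapsto1-\sqrt t$ on $C=[0,+\infty)$.

Theorem~\ref{th:convergence} still holds for the minimization of $J$ on $\A\cap C$. To pass to the limit in \eqref{eq:key}, we only need $2x_k-\xb\in C$ for large $k\in K$. This is \cite[Lemma~4]{Pauwels}, whose proof we recall. Let $\langle w,x\rangle\le\beta$ be one of the finitely many inequalities defining $C$. If it is strict at $\xb$, it holds at $2x_k-\xb$ for large $k\in K$ by continuity. If it is an equality at $\xb$, then $\langle w,2x_k-\xb\rangle\le2\beta-\beta=\beta$.
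\end{remark}

\section{Conclusions}

The global convergence of the cutting spheres algorithm comes down to inequality \eqref{eq:key}. Weak convexity serves only to provide tangent minorants of fixed curvature. Once these are available, continuity of the constraints at a cluster point forces that point to be feasible, whatever the slopes of the minorants.

\end{document}
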